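\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath}
\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{{\bf c}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\qquad\mbox{$\square$}}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{The Attainable Orders of A-Stable Peer Triplets\\ for ODE Constrained Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Peer triplet consists of a diagonally implicit $s$-stage two-step method and two boundary methods, matched so that the discrete adjoint of an optimal control problem is accurate. We study which local orders $r\ge3$ for the state and $q\ge3$ for the adjoint are possible with constant stepsizes, distinct nodes and nonzero weights. We prove the barrier $r+q\le s+3$, and $r+q\le s+2$ if the discrete gradient is also consistent of order $q$. Thus the order pair $(s,s-1)$ of the known A-stable triplets is impossible for $s\ge5$. For all $r,q\ge4$, both bounds are attained by L-stable triplets with positive standard weights and nodes far outside $[0,1]$. For $r=q\ge3$, the second bound is attained by L-stable triplets on arbitrarily prescribed nodes in $[0,1]$, with weights of both signs. With more stages, L-stable triplets of every order exist with equidistant nodes and positive weights. The last two families converge with order $q$ for smooth optimality systems with a nondegenerate solution. In our constructions, the coupling matrix of the first interior step is part of the starting method. The results are existence theorems, and error constants are not optimized.
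\end{abstract}

\section{Introduction}
Optimal control of large stiff systems of ordinary differential equations (ODEs) places three demands on a time integrator. It should be A-stable, and its stages should be computable one after another. They should also be accurate both for the state and for the discrete adjoint, which delivers the gradient in a \textit{first-discretize-then-optimize} approach. Adjoints of Runge-Kutta methods are well understood \cite{Hager}, but diagonally implicit ones have low stage order and are prone to order reduction \cite{OR}. Linear multistep methods are not A-stable beyond order two \cite{Dahlquist}, and their discrete adjoints are inaccurate in general \cite{Sandu}.

After a first study of adjoint Peer methods in \cite{SLW}, Lang and Schmitt \cite{LS20,LS22} addressed these demands with \emph{Peer triplets}, in which a standard Peer method is accompanied by a starting and an end method. In \cite{LS22} they found A-stable triplets with $s=3,4$ stages and the order pair $(s,s-1)$ by computer algebra and numerical search. That paper leaves several observations unexplained. End methods with diagonal weight matrix were found for adjoint order three only when a weight of the standard method vanished. All its A-stable methods have nodes that are not increasing. They also have negative weights, which reverse a sign in the discrete minimum principle \cite{LS23}. The later triplets in \cite{LS23,LS24,LS25} again have four stages and orders at most $(4,3)$. This raises the questions of which orders are possible with $s$ stages, and whether A-stability restricts the order, the nodes or the signs of the weights.

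We answer them for constant stepsizes, distinct nodes and nonzero weights. Let $r\ge3$ and $q\ge3$ be the local orders for state and adjoint.
\begin{itemize}
\item Every triplet satisfies $r+q\le s+3$. If its gradient is consistent of order $q$, then $r+q\le s+2$ (Theorem~\ref{TBar}). No stability assumption is needed. So the four-stage triplets of \cite{LS22} are the last ones of order $(s,s-1)$.
\item For $r,q\ge4$, both bounds are attained by L-stable triplets with positive standard weights (Theorem~\ref{TAll}). In this range A-stability costs no order. The nodes of these triplets lie far outside $[0,1]$.
\item For every $q\ge3$ and \emph{any} $2q-2$ distinct nodes in $[0,1]$, there is an L-stable triplet of order $q$ for state, adjoint and gradient (Theorem~\ref{TNodes}). This number of stages is minimal. The weights have both signs.
\item For every $q\ge3$ and a sufficiently large $s$, there is such a triplet with $c_i=i/s$, equal standard weights and positive boundary weights (Theorem~\ref{TEq}).
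\end{itemize}
The triplets in the last two items converge with order $q$ if the optimality system is smooth and its solution is nondegenerate (Theorem~\ref{TConv}). This estimate is of classical type and is not claimed to be uniform in the stiffness. Our constructions let the first interior step have its own matrix $B_1$, just as the last step has its own matrix $B_N$ in \cite{LS22}. The barrier holds with or without this freedom.

Even without adjoint conditions, the results on A-stability that we know of are limited. Schmitt \cite{Schmitt} obtained A-stable Peer methods of every order with fully coupled stages, and diagonally implicit ones for $s=3,4$. Further methods of bounded order are given in \cite{MPRC} and, with $L(\alpha)$-stability on variable grids, in \cite{LS26}. With equidistant nodes, our standard methods are cyclic multistep methods in the sense of \cite{DH,TSD}, with every formula of BDF type. Hence such methods can be L-stable at every order.

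We use several earlier ideas. The elimination of the boundary coefficients and the role of Hankel structure come from \cite[Section 4]{LS22} and \cite{LS23}, and the use of superconvergence from \cite{LS22}. Our functional $L$ expresses the relation between shifts and derivatives in \cite[Lemma 3.1]{Schmitt}. The new ingredients are an identity that links this structure to the triangular form of the method, and a perturbation argument that reduces A-stability to a small matrix polynomial.

Section 2 describes the discrete problem. Section 3 contains the order conditions and the convergence result. The barrier and the boundary methods are treated in Section 4, and the three families are constructed in Section 5. Section 6 is a summary.

\section{The Boundary Value Problem}
We minimize $C(y(T))$ subject to $y'=f(y,u)$, $y(0)=y_0$ and $u(t)\in U_{ad}$, where $U_{ad}$ is closed and convex. As in \cite{Hager,LS22}, assume that $p\T f(y,u)$ has a locally unique minimizer $u(y,p)\in U_{ad}$ that depends Lipschitz continuously on $(y,p)$. The optimality system becomes
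\begin{equation}\label{BVP}
y'=g(y,p),\quad p'=\phi(y,p),\quad y(0)=y_0,\quad p(T)=\nabla C(y(T))\T,
\end{equation}
with $g=f(y,u(y,p))$ and $\phi=-\nabla_yf(y,u(y,p))\T p$.

Let $h=T/(N+1)$, $N\ge3$, and $t_n=nh$. A Peer triplet with nodes $\cc=(c_1,\ldots,c_s)\T$ computes stages $Y_{ni}\approx y(t_n+c_ih)$ from
\begin{equation}\label{Peer}
\begin{aligned}
A_0Y_0&=a\otimes y_0+hK_0F(Y_0,U_0),\\
A_nY_n&=B_nY_{n-1}+hK_nF(Y_n,U_n),\quad 1\le n\le N,
\end{aligned}
\end{equation}
and $y_h(T)=w\T Y_N$. Here $F=(f(Y_{ni},U_{ni}))_i$, and Kronecker products with the identity are omitted. Throughout, the nodes are distinct and all $A_n,K_n$ are nonsingular. We have $(A_n,K_n)=(A,K)$ for $1\le n<N$ and $B_n=B$ for $1<n<N$. In the \emph{standard method} $(A,B,K)$, the matrix $A$ is lower triangular and $K=\diag(\kappa_i)$ contains the \emph{weights}. The boundary coefficients may be full. The starting method of \cite{LS22} has an extra explicit term, which we do not need.

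The Lagrange multipliers satisfy
\begin{equation}\label{Adj}
A_n\T P_n=B_{n+1}\T P_{n+1}+h\nabla_YF(Y_n,U_n)\T K_n\T P_n,\quad 0\le n\le N,
\end{equation}
where $B_{N+1}\T P_{N+1}$ stands for $w\otimes\nabla C(y_h(T))\T$. Suppose that $K_0,K_N$ are diagonal, and that either all weights are positive or the control is unconstrained. Then $U_{ni}=u(Y_{ni},P_{ni})$ solves the discrete control conditions. With this choice, \eqref{Peer}--\eqref{Adj} is a discretization of \eqref{BVP}, which we call the discrete boundary value problem.

We call a standard method or its triplet \emph{L-stable} if the following strong version of this property holds:
\begin{itemize}
\item the diagonal of $K^{-1}A$ is positive;
\item the spectral radius of $(A-zK)^{-1}B$ is below one for $\re z\le0$, $z\ne0$;
\item $A^{-1}B$ has the simple eigenvalue one, and its other eigenvalues have modulus below one.
\end{itemize}
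The stability matrix vanishes at infinity automatically. For stiff problems, \cite{LS22} also asks that
\begin{equation}\label{Rgl}
\mbox{all eigenvalues of $K_0^{-1}A_0$ and $K_N^{-1}A_N$ have positive real part.}
\end{equation}

\section{Error Analysis}
\subsection{Order Conditions}
Let $\Pi_k$ be the space of polynomials of degree less than $k$. For $k\le s$ we identify it with a subspace of $\R^s$ by evaluation at the nodes. We write
\[
X(p,y)=p(\cc)\T Xy(\cc),\qquad \kappa(f)=\sum_i\kappa_if(c_i),\qquad \omega(t)=\prod_i(t-c_i)
\]
for a matrix $X$, and treat other weight vectors like $\kappa$. For all $y\in\Pi_r$ and $p\in\Pi_q$, the order conditions of \cite{LS20,LS22} require
\begin{align}
A_ny(\cc)&=B_ny(\cc-\eins)+K_ny'(\cc),\qquad 1\le n\le N,\label{OF}\\
A_n\T p(\cc)&=B_{n+1}\T p(\cc+\eins)-K_n\T p'(\cc),\qquad 0\le n<N,\label{OA}\\
A_0y(\cc)&=ay(0)+K_0y'(\cc),\label{OS}\\
A_N\T p(\cc)&=wp(1)-K_N\T p'(\cc),\qquad w\T y(\cc)=y(1).\label{OE}
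\end{align}
In addition, there are the one-leg conditions
\begin{equation}\label{OL}
K_n\T p(\cc)=\diag(K_n\T\eins)\,p(\cc),\qquad p\in\Pi_\ell,\quad n=0,N.
\end{equation}
For $p'=-J(t)p$, the residual of \eqref{Adj} contains the terms $h\sum_j(K_n)_{ji}(J(t_{nj})-J(t_{ni}))p(t_{nj})$, where $t_{nj}=t_n+c_jh$. They are $O(h^q)$ for all smooth $J$ exactly if \eqref{OL} holds with $\ell=q-1$. For $q=3$ this is the one-leg condition of \cite{LS22}. Consistency of the gradient with order $q$ calls for $\ell=q$, see \cite[Lemma 4.1]{LS23}.

A triplet has \emph{order} $(r,q)$ if \eqref{OF}--\eqref{OL} hold with $\ell=q-1$. It is \emph{gradient consistent} if they hold with $\ell=q$, which is automatic for diagonal $K_0,K_N$. A standard method has order $(r,q)$ if $(A,B,K)$ satisfies \eqref{OF} and \eqref{OA}. We always assume $r,q\ge3$.

\subsection{The Principal Root}
For a standard method define
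\begin{gather*}
Q(p,y)=p(\cc)\T By(\cc-\eins),\qquad L(f)=\kappa\Big(\frac{\partial}{e^\partial-1}f\Big),\\
\chi(z)=(e^{-z\cc})\T(A-e^{-z}B-zK)e^{z\cc}=\sum_n\chi_nz^n,
\end{gather*}
where $\partial$ is differentiation and $f$ is a polynomial. Put $p_+=p(\cdot+1)$. Order $(r,q)$ gives $\chi=O(z^{\max(r,q)})$ and, on $\Pi_q\times\Pi_r$,
\begin{equation}\label{AQ}
A(p,y)=Q(p,y)+\kappa(py'),\qquad Q(p_+,y_+)=Q(p,y)+\kappa((py)').
\end{equation}
The two superconvergence conditions of \cite{LS22} read $\chi_r=\chi_q=0$.

\begin{lemma}\label{LQ}
For a standard method of order $(r,q)$ and $p\in\Pi_q$, $y\in\Pi_r$,
\[
Q(p,y)=L(py)+\sum_{i<q,\,j<r}(-1)^i\chi_{i+j+1}\,p^{(i)}(0)\,y^{(j)}(0).
\]
\end{lemma}
{\bf Proof:} The power series
\[
\delta=(e^{\alpha\cc})\T(A-e^{-\beta}B-\beta K)e^{\beta\cc},\qquad
\delta^*=(e^{\alpha\cc})\T(A-e^{\alpha}B+\alpha K)e^{\beta\cc}
\]
are divisible by $\beta^r$ and $\alpha^q$, respectively. Both equal $\chi(\beta)$ for $\alpha=-\beta$. Hence $\delta-\chi(\beta)$ is divisible by $(\alpha+\beta)\beta^r$, and $\delta^*-\chi(-\alpha)$ by $(\alpha+\beta)\alpha^q$. Moreover,
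\[
\delta-\delta^*=(e^{\alpha+\beta}-1)Q(e^{\alpha t},e^{\beta t})-(\alpha+\beta)\kappa(e^{(\alpha+\beta)t}).
\]
Modulo the ideal $(\alpha^q,\beta^r)$, this gives
\[
Q(e^{\alpha t},e^{\beta t})\equiv\frac{\alpha+\beta}{e^{\alpha+\beta}-1}\big(\kappa(e^{(\alpha+\beta)t})+S\big),\qquad
S=\frac{\chi(\beta)-\chi(-\alpha)}{\alpha+\beta}.
\]
Since $(\alpha+\beta)S\equiv0$, the factor in front does not change $S=\sum(-1)^i\chi_{i+j+1}\alpha^i\beta^j$. Now compare coefficients.\qed

\medskip
In particular, $\eins\T A\eins=\eins\T B\eins=\kappa(1)$. In a triplet this number equals $\eins\T B_N\eins=\eins\T A_N\eins=w\T\eins=1$. We normalize all standard methods in this way.

\begin{lemma}\label{LRoot}
Let a standard method have order $(r,q)$, and let one be a simple eigenvalue of $A^{-1}B$. The eigenvalue $\lambda(z)$ of $(A-zK)^{-1}B$ with $\lambda(0)=1$ satisfies
\[
e^z/\lambda(z)=1+\chi(z)(1+O(z^2))+O(z^{r+q}).
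\]
\end{lemma}
{\bf Proof:} Let $T=A-zK-e^{-z}B$, $u=e^{z\cc}$ and $v=e^{-z\cc}$. Then $Tu=O(z^r)$ and $v\T T=O(z^q)$. As the eigenvalue is simple, the spectral projection of $u$ is an eigenvector $\tilde u=u+O(z^r)$. Multiplying $T\tilde u=(\lambda^{-1}-e^{-z})B\tilde u$ by $v\T$ gives
\[
\chi(z)+O(z^{r+q})=(e^z/\lambda-1)\big(Q(e^{-zt},e^{zt})+O(z^r)\big).
\]
The last factor is $1+O(z^2)$ by Lemma~\ref{LQ} and $\chi=O(z^3)$.\qed

\subsection{Bounds for the Global Error}
\begin{theorem}\label{TConv}
Consider an L-stable triplet of order $(q,q)$ with nodes in $[0,1]$, diagonal $K_0,K_N$ and $\chi_q=0$. Let $(y,p)\in C^{q+1}[0,T]$ solve \eqref{BVP}, and let $g,\phi,\nabla C$ be of class $C^2$ near this solution. Assume that the homogeneous linearization of \eqref{BVP} has only the trivial solution. Then, for small $h$, the discrete boundary value problem has a locally unique solution, and all $Y_{ni}$, $P_{ni}$ and $u(Y_{ni},P_{ni})$ have errors $O(h^q)$.
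\end{theorem}
{\bf Proof:} Put $\bar B_n=A_n^{-1}B_n$. We have $\bar B_n\eins=\eins$ and $\eins\T B_n=\eins\T A_{n-1}$. Also $(A^{-1}B)^j=\eins\eins\T A+O(\gamma^j)$ for some $\gamma<1$. Therefore $\bar B_n\cdots\bar B_{k+1}A_k^{-1}=\eins\eins\T+O(\gamma^{n-k})$. The solution of $A_0Y_0=R_0$, $A_nY_n-B_nY_{n-1}=R_n$ thus satisfies
\begin{equation}\label{Sum}
Y_n=\eins\otimes\sum_{k\le n}\eins\T R_k+O(\max_k\|R_k\|).
\end{equation}
The transposed recursion obeys the same estimate with $k\ge n$.

Inverting both recursions turns the discrete problem into a fixed-point equation $Z={\cal T}_h(Z)$ for $Z=(Y,P)$. The derivative ${\cal T}_h'$ is Lipschitz continuous in the maximum norm, uniformly in $h$. The exact solution leaves residuals $R_n=O(h^q)$. In the standard steps, $\chi_q=0$ gives $\eins\T R_n=O(h^{q+1})$. By \eqref{Sum}, its defect in the fixed-point equation is $O(h^q)$.

Now let $Z={\cal T}_h'Z+R$, with the derivative taken at the exact solution, and put $e=\|R\|+h\|Z\|$. Let $\hat z(t)$ be the piecewise linear interpolant of the partial sums that \eqref{Sum} and its transpose assign to ${\cal T}_h'Z$, including the boundary values. Then $\hat z'=O(\|Z\|)$, and $Z_{ni}=\hat z(t)+O(e)$ on $[t_n,t_{n+1}]$. Since $\kappa(1)=w\T\eins=1$, the function $\hat z$ solves the linearized problem up to $O(e)$ in the boundary conditions and in the $L^1$-norm of the residual. The two boundary intervals contribute only $O(h\|Z\|)$. Hence $\hat z=O(e)$, and $\|Z\|=O(\|R\|)$ for small $h$. The Newton-Kantorovich theorem completes the proof.\qed

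\section{The Boundary Methods Impose an Order Barrier}
\subsection{The Barrier}
\begin{lemma}\label{LTri}
Let a standard method have order $(r,q)$. Suppose that $Q(p,y)=\tilde L(py)$ on $\Pi_\ell\times\Pi_r$ for a linear functional $\tilde L$, where $2\le\ell\le q$. Then
\begin{equation}\label{Tri}
\tilde L(\omega)+\sum_{i\le j}\kappa_i\omega'(c_i)=0\qquad\mbox{for }0\le j\le s\mbox{ with }s-\ell<j<r.
\end{equation}
Consequently, $r+\ell\le s+2$.
\end{lemma}
{\bf Proof:} Take $p=\prod_{i>j}(t-c_i)\in\Pi_\ell$ and $y=\prod_{i\le j}(t-c_i)\in\Pi_r$, so that $py=\omega$. The number $A(p,y)$ involves only entries in rows $\le j$ and columns $>j$, so it vanishes. The product $py'$ equals $\omega'$ at $c_1,\ldots,c_j$ and is zero at the other nodes. Thus \eqref{AQ} gives \eqref{Tri}. If $r+\ell\ge s+3$, then \eqref{Tri} holds for two consecutive indices $j-1,j$. This implies $\kappa_j\omega'(c_j)=0$, a contradiction.\qed

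\begin{theorem}\label{TBar}
An $s$-stage Peer triplet of order $(r,q)$ with distinct nodes and nonsingular $K$ satisfies $r+q\le s+3$. If it is gradient consistent, or if $K_N$ is diagonal, then $r+q\le s+2$. In particular, the order $(s,s-1)$ is impossible for $s\ge5$.
\end{theorem}
{\bf Proof:} Condition \eqref{OA} for $n=N-1$ shows that $B_N\T=B\T$ on $\Pi_q$. Evaluating $A_N(p,y)$ with \eqref{OF} and with \eqref{OE} yields
\begin{equation}\label{KN}
K_N(p,y')+K_N(p',y)=(py)(1)-Q(p,y),\qquad p\in\Pi_q,\ y\in\Pi_r.
\end{equation}
For $p\in\Pi_\ell$, the left side is $k((py)')$ with $k=K_N\T\eins$, by \eqref{OL}. Apply Lemma~\ref{LTri} with $\tilde L(f)=f(1)-k(f')$ and $\ell=q-1$ or $\ell=q$.\qed

\begin{remark}\rm
For $s=r=4$ and $\ell=3$, identity \eqref{Tri} forces $\kappa_3=0$. This explains the vanishing third weight reported in \cite[Section 4.1]{LS22}. For variable stepsizes with fixed $A,K$, one has $Q(p,y)=(py)(0)$ by \cite[Lemma 3.1]{LS24}. Lemma~\ref{LTri} then excludes $r=q=s-1$ for all $s\ge5$ if $K$ is nonsingular. Nonexistence for $s\ge6$ was suggested in \cite{LS24} by a count of parameters.
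\end{remark}

\subsection{Existence of Boundary Methods}
Let a standard method of order $(r,q)$ satisfy $\chi=O(z^{r+\ell-1})$, where $\ell\in\{q-1,q\}$. By Lemma~\ref{LQ}, $Q(p,y)=\tilde L(py)$ on $\Pi_\ell\times\Pi_r$. Here $\tilde L(f)$ differs from $L(f)$ by a fixed multiple of $\chi_{r+\ell-1}f^{(r+\ell-2)}(0)$. Since $r+\ell-2\le s$ by Lemma~\ref{LTri}, there are weights $k^0,k^N\in\R^s$ with
\begin{equation}\label{kk}
k^N(f')=f(1)-\tilde L(f),\qquad k^0(f')=\kappa(f')+\tilde L(f)-f(0),\qquad f\in\Pi_{r+\ell-1}.
\end{equation}

\begin{lemma}\label{LBnd}
In this situation, let $\Lambda_n=\diag(k^n)$ be nonsingular for $n=0,N$.
\begin{itemize}
\item[a)] Let $r=q=\ell$ and $\sum_i1/(k^n_i\omega'(c_i)^2)\ne0$ for $n=0,N$. Then the method extends to a triplet of order $(q,q)$ with $K_0=\Lambda_0$, $K_N=\Lambda_N$ and \eqref{Rgl}.
\item[b)] Let $\ell=q-1$, $r,q\ge4$ and $r+q=s+3$. If both forms $k^n(py)$ are nondegenerate on $\Pi_3\times\Pi_3$, the method extends to a triplet of order $(r,q)$.
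\end{itemize}
\end{lemma}
{\bf Proof:} Suppose that $K_N$ satisfies \eqref{KN} and that
\begin{equation}\label{K0}
K_0(p,y')+K_0(p',y)=Q(p_+,y_+)-(py)(0),\qquad p\in\Pi_q,\ y\in\Pi_r.
\end{equation}
Choose any $w,a$ with $w\T y(\cc)=y(1)$ on $\Pi_r$ and $a\T p(\cc)=p(0)$ on $\Pi_q$. Conditions \eqref{OS} and \eqref{OE} prescribe $A_0$ on $\Pi_r$ and $A_N\T$ on $\Pi_q$. Extend them arbitrarily. Then \eqref{OF} and \eqref{OA} prescribe $B_1,B_N$ on $\Pi_r$ and their transposes on $\Pi_q$. These prescriptions agree on $\Pi_q\times\Pi_r$ by \eqref{KN} and \eqref{K0}, so $B_1$ and $B_N$ exist. It remains to choose the free data.

a) By \eqref{kk} and \eqref{AQ}, the matrices $K_n=\Lambda_n$ satisfy \eqref{KN} and \eqref{K0}. Lemma~\ref{LTri} gives $q<s$. So the vector $b=(1/\omega'(c_i))_i$ is orthogonal to $\Pi_q$, while $b\T K_0^{-1}b\ne0$. Adding a multiple of $b$ to $a$, we achieve $v=K_0^{-1}a\notin\Pi_q$. The map $K_0^{-1}A_0$ acts as
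\[
\frac{t^{q-1}}{(q-1)!}\mapsto\cdots\mapsto t\mapsto1\mapsto v,
\]
and the image of $v$ is free. On the span of these vectors it is therefore a companion matrix with arbitrary characteristic polynomial. Take the identity on a complement. The same argument applies to $K_N^{-1}A_N\T$ with the powers of $1-t$.

b) With $K_n=\Lambda_n$, the defects in \eqref{KN} and \eqref{K0} vanish for $p\in\Pi_{q-1}$. They also vanish for $y=1$, because $Q(p,1)=L(p)=\tilde L(p)$ on $\Pi_q$. Thus they have the form $p^{(q-1)}(0)\,\delta_n\T y'(\cc)$, where $\delta_n$ is determined modulo $\Pi_{r-1}^\perp$. We satisfy \eqref{KN}, \eqref{K0} and \eqref{OL} by prescribing
\[
K_n\T p(\cc)=\Lambda_np(\cc)+p^{(q-1)}(0)\,\delta_n,\qquad p\in\Pi_q.
\]
If subspaces of $\R^s$ satisfy ${\cal V}^\perp\subset{\cal U}$, the Euclidean pairing on ${\cal U}\times{\cal V}$ has rank $\dim{\cal U}+\dim{\cal V}-s$. This number is at most two for each of the pairs
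\[
({\cal U},{\cal V})=(\Lambda_n\Pi_{q-1},\Pi_{r-1}),\quad(\Lambda_N\Pi_{q-1},\Pi_r),\quad(K_0\Pi_{r-1},\Pi_q).
\]
By assumption, the three pairings have rank at least three. Hence ${\cal V}^\perp\not\subset{\cal U}$ in each case. The first case allows us to choose $\delta_n$ so that $K_n\T$ is injective on $\Pi_q$, and we extend it to a nonsingular matrix. The others allow $w\notin\Lambda_N\Pi_{q-1}$ and $a\notin K_0\Pi_{r-1}$. Then the prescribed parts of $A_N\T$ and $A_0$ are injective and have nonsingular extensions, too.\qed

\section{Construction of A-Stable Peer Triplets}
\subsection{Perturbations of the Implicit Euler Method}
Our standard methods are close to $s$ independent implicit Euler steps, preceded by a projection onto polynomials. We use the variable $x=\eps t$, in which a step has the small length $\eps$. Stability will be decided by a limit problem that does not contain $\eps$.

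Let $q\le r\le s$ and $d=r-q$. \emph{Limit data} consist of a real linear functional $\bar\kappa$ on $\Pi_{r+q-1}$ with $\bar\kappa(1)=1$, and real points $X_1,\ldots,X_d$. We require that the functionals $y\mapsto\bar\kappa(py)$, $p\in\Pi_q$, and $y\mapsto y(X_j)$ together span the dual of $\Pi_r$. Let $E$ be differentiation on $\Pi_r$, and define $\hat E:\Pi_r\to\Pi_r$ by
\[
\bar\kappa(p\,\hat Ey)=\bar\kappa(p'y)\quad(p\in\Pi_q),\qquad(\hat Ey)(X_j)=y'(X_j)\quad(j\le d).
\]
Put
\[
M(\theta)=(\hat E+\ii\theta)(E-\ii\theta),
\]
and let $\nu$ be the even one of the numbers $r+q$ and $r+q+1$. The data are \emph{admissible} if the following holds for real $\theta$.
\begin{itemize}
\item[(i)] All eigenvalues of $M(\theta)$ have positive real part, except for a simple eigenvalue zero at $\theta=0$.
\item[(ii)] The continuation $\mu(\theta)$ of that eigenvalue satisfies $\re\mu(\theta)=\gamma\theta^\nu+O(\theta^{\nu+2})$ with $\gamma>0$.
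\end{itemize}
For $d=0$, the map $\hat E$ is the adjoint of $E$ for the form $\bar\kappa(py)$, and $\det M(\theta)=\theta^{2q}$. Then (ii) follows from (i). If this form is positive definite, then $M(\theta)$ is positive semidefinite with kernel $\ker(E-\ii\theta)$, and the data are admissible.

For small $\eps>0$, let distinct points $x_i$ and nonzero weights $\kappa_i$ with sum one be given. In the rest of this subsection, polynomials in $x$ are evaluated at the $x_i$, the nodes are $c_i=x_i/\eps$, and $p_+=p(\cdot+\eps)$. The forms
\[
J_1(p,y)=(p^{(q-2)}y^{(r-1)}-p^{(q-1)}y^{(r-2)})(0),\qquad J_2(p,y)=(p^{(q-1)}y^{(r-1)})(0)
\]
on $\Pi_q\times\Pi_r$ are invariant under translations. For a multiple $J$ of one of them, put
\begin{equation}\label{Cdef}
{\cal C}(p,y)=\eps^{-1}(L-\kappa)(py)+\kappa(py')+J(p,y)
=\tfrac12\kappa(py'-p'y)+J(p,y)+O(\eps).
\end{equation}
Here $L=\kappa\circ\eps\partial/(e^{\eps\partial}-1)$, and the remainder is linear in $\kappa$. We use the two Newton bases $\psi_i=\prod_{l>s-i}(x-x_l)$ and $\varphi_j=\prod_{l\le j}(x-x_l)$ of $\Pi_s$.

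\begin{lemma}\label{LPert}
Let the limit data be admissible. Assume the following as $\eps\to0$.
\begin{itemize}
\item[a)] The $x_i$ converge, $x_j=X_j$ for $j\le d$, and $\kappa\to\bar\kappa$ on $\Pi_{r+q-1}$.
\item[b)] The Gram matrix of $\kappa(py)$ in the monomial basis of $\Pi_s$ is bounded, and its inverse is $o(\eps^{-1/2})$.
\item[c)] Either $d=0$ and $J=\tau J_2$, or $J=\tau J_1$ with $(-1)^{d/2}\tau\le0$ if $d$ is even. In both cases $\tau\to0$.
\item[d)] ${\cal C}(\psi_i,\varphi_j)=0$ for $i<q$, $j<r$, $i+j\ge s$.
\end{itemize}
Then, for small $\eps$, there is an L-stable standard method of order $(r,q)$ with these nodes and weights. It satisfies $\chi=O(z^{2q-1})$ in the first case of c) and $\chi=O(z^{r+q-2})$ in the second.
\end{lemma}
{\bf Proof:} \emph{Construction.} Define a matrix ${\cal A}$ by ${\cal A}(\psi_i,\varphi_j)={\cal C}(\psi_i,\varphi_j)$ for $i<q$, $j<r$, and by zero for all other pairs. The coefficient of $\psi_i$ in a polynomial depends only on its values at the points with index $\ge s-i$. That of $\varphi_j$ depends only on indices $\le j+1$. By d), ${\cal A}$ is lower triangular. Its first $s-q\ge d$ rows vanish. Put
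\[
A=K+\eps{\cal A},\qquad\Delta=K^{-1}{\cal A},\qquad D=K^{-1}A=I+\eps\Delta.
\]
We measure matrices as operators or forms on $\Pi_s$ in the monomial basis. Then ${\cal A}$ is bounded, and $\eps\|\Delta\|^2\to0$ by b).

Let $W(p,y)=A(p,y)+\eps\kappa(p'y)=\kappa(py)+O(\eps)$ on $\Pi_q\times\Pi_s$. By a) and b), the conditions
\[
W(p,{\cal P}y)=W(p,y)\quad(p\in\Pi_q),\qquad({\cal P}y)(X_j)=y(X_j)\quad(j\le d)
\]
define a uniformly bounded projection ${\cal P}:\Pi_s\to\Pi_r$. Set
\[
B=K(D-\eps E)e^{\eps E}{\cal P}.
\]
The forward condition \eqref{OF} is immediate. On $\Pi_q\times\Pi_r$, \eqref{Cdef} gives $Q(p,y)=L(py)+\eps J(p,y)$. Hence $Q(p_+,y_+)=Q(p,y)+\eps\kappa((py)')=W(p,y)$ there. For all $y\in\Pi_s$ it follows that
\[
B(p_+,y)=Q(p_+,({\cal P}y)_+)=W(p,{\cal P}y)=W(p,y),
\]
which is the adjoint condition \eqref{OA}.

By Lemma~\ref{LQ}, all $\chi_n$ with $n<r+q$ vanish, with one exception. This is $\chi_{2q-1}$ in the first case of c), and $\chi_{r+q-2}=(-1)^q\tau\eps^{4-r-q}$ in the second. All coefficients are real. So, if the eigenvalue one is simple, Lemma~\ref{LRoot} and the sign condition in c) give, for real $\xi\to0$,
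\begin{equation}\label{Mod}
\log|\lambda(\ii\xi)|=-\alpha\,\xi^{\nu-2}+O(\xi^\nu)\qquad\mbox{with }\alpha\ge0.
\end{equation}

\emph{Expansion.} The nonzero eigenvalues of $(A-zK)^{-1}B$ are those of
\[
R(z)={\cal P}(D-z)^{-1}(D-\eps E)e^{\eps E}=\big[I+{\cal P}(D-z)^{-1}(z-\eps E)\big]e^{\eps E}\quad\mbox{on }\Pi_r.
\]
For $y\in\Pi_r$ we have $W(p,\Delta y)={\cal C}(p,y)+O(\eps\|\Delta\|)$ and $(\Delta y)(X_j)=0$. With \eqref{Cdef}, this shows that $E-2{\cal P}\Delta\to\hat E$ on $\Pi_r$. Let $\rho=|z|+\eps\to0$. Inserting $(D-z)^{-1}=I+z-\eps\Delta+o(\rho)$ and comparing the bracket with $e^{z-\eps E}$, we find
\begin{equation}\label{Exp}
e^{-z}R(z)=I+\tfrac12(z+\eps\hat E)(z-\eps E)+o(\rho^2)
=I-\tfrac12\eps^2M(\theta)+o(\rho^2),\qquad z=\ii\eps\theta.
\end{equation}

\emph{Stability.} On a small fixed complex disc around $\theta=0$, the matrix $2\eps^{-2}(I-e^{-z}R(z))$ converges uniformly to $M(\theta)$. By (i), the eigenvalue one of $R(0)$ is simple, and
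\[
G_\eps(\theta)=-2\eps^{-2}\log\big(e^{-z}\lambda(z)\big)\to\mu(\theta)
\]
uniformly on this disc. For real $\theta$, the real part of $G_\eps$ is its even part. By \eqref{Mod} it equals $\alpha'\theta^{\nu-2}+\theta^\nu H_\eps(\theta)$ with $\alpha'\ge0$ and analytic $H_\eps$. Cauchy's formula and (ii) show that $H_\eps$ converges uniformly near zero to a function with value $\gamma$ at zero. Hence $|\lambda(\ii\eps\theta)|<1$ for $0<|\theta|\le\theta_0$ and small $\eps$, where $\theta_0$ does not depend on $\eps$.

The matrices $(1+\theta^2)^{-1}M(\theta)$, $\theta\in\R$, together with their limit $I$, form a compact set. By (i), their eigenvalues have real parts bounded below by a positive constant, apart from that belonging to $\mu(\theta)$ for $|\theta|\le\theta_0$. By \eqref{Exp}, there is a $\xi_0>0$ such that all remaining eigenvalues of $R(\ii\xi)$ have modulus below one for $|\xi|\le\xi_0$ and small $\eps$.

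Finally, $D\to I$. So $D$ has a positive diagonal, and $R(z)\to(1-z)^{-1}I$ uniformly for $\re z\le0$. This covers $|\xi|\ge\xi_0$. The spectral radius of a holomorphic matrix function is subharmonic \cite{Ves}, and $R(\infty)=0$. The maximum principle gives the strict bound for $\re z<0$.\qed

\subsection{Prescribed Nodes and the Minimal Number of Stages}
For fixed nodes, all $x_i=\eps c_i$ tend to zero. This forces $\bar\kappa(x^s)=0$. With $s=2q-2$, the form $\bar\kappa(py)$ on $\Pi_q$ then cannot be definite. An indefinite form can still be admissible.

\begin{lemma}\label{LInd}
For $r=q\ge3$ there is an admissible $\bar\kappa$ with $\bar\kappa(x^{2q-2})=0$ and $\bar\kappa(x^{2q-3})\ne0$.
\end{lemma}
{\bf Proof:} Put $n=q-1\ge2$. Let $\bar\kappa$ have the moments of the standard Gaussian measure up to degree $2n-3$, and let $\pi_0,\ldots,\pi_{n-1}$ be its monic orthogonal polynomials. Choose the next moment so that $\bar\kappa(\pi_{n-1}^2)=-1$. Fix a monic $\pi_n$ of degree $n$ that is $\bar\kappa$-orthogonal to $\Pi_{n-1}$. For small $\eta>0$, choose the last two moments so that $\bar\kappa(\pi_{n-1}\pi_n)=2/\eta$ and $\bar\kappa(\pi_n^2)=-1/\eta^2$. In the basis $\pi_0,\ldots,\pi_{n-1},e=\eta\pi_n$, the Gram matrix is
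\[
H=\diag(h_0,\ldots,h_{n-2})\oplus\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad h_j>0.
\]
It does not depend on $\eta$. We have $HM(\theta)=(E-\ii\theta)^*H(E-\ii\theta)$ and $E=E_0+\eta E_1$. Here $E_0$ is differentiation on $\Pi_n$ with $E_0e=0$, while $E_1$ vanishes on $\Pi_n$ and $E_1e=\pi_n'$.

Set $\eta=0$ in these matrices and replace $\pi_{n-1}$ by $\pi_{n-1}+2e$. This leaves $E_0$ unchanged and turns the last block of $H$ into $\diag(3,-1)$. So $M(\theta)$ is the direct sum of the scalar $\theta^2$ and the matrix of a positive definite case on $\Pi_n$. By compactness, (i) holds for $|\theta|\ge\theta_1$, for any fixed $\theta_1>0$, once $\eta$ is small. For small $\rho=|\theta|+\eta$, all but two eigenvalues are close to fixed positive numbers.

To locate another eigenvalue, let $\mu=O(\rho^2)$ and form the Schur complement of $H(M-\mu)$ onto $\ker E_0={\rm span}(1,e)$. Up to $O(\rho^3)$, it is the Hermitian form
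\[
v\mapsto H\big({\cal Q}(\eta E_1-\ii\theta)v,\,{\cal Q}(\eta E_1-\ii\theta)v\big)-\mu H(v,v).
\]
Here ${\cal Q}$ is the $H$-orthogonal projection along the range $\Pi_{n-1}$ of $E_0$, that is, onto the last two coordinates. For $v=v_0+v_ne$ we get ${\cal Q}(\eta E_1-\ii\theta)v=(n\eta,-\ii\theta)\T v_n$. The form is therefore
\[
-\mu|v_0|^2-(\theta^2+n^2\eta^2-\mu)|v_n|^2.
\]
By Rouch\'e's theorem, one eigenvalue is $(\theta^2+n^2\eta^2)(1+O(\rho))$. Thus all eigenvalues but one have arguments close to zero. Since $\det M=\theta^{2q}$, the last one does too for $\theta\ne0$, and it vanishes for $\theta=0$. Hence $\bar\kappa$ is admissible for small $\eta$.

The last two moments are $2/\eta+O(1)$ and $-\eta^{-2}+O(1/\eta)$, and the others are fixed. So $\bar\kappa((x-x_0)^{2n})$ is negative at $x_0=0$ and positive for $x_0\to-\infty$. Take a zero $x_0<0$. The number $\bar\kappa((x-x_0)^{2n-1})$ is $2/\eta+O(1)$ plus a fixed polynomial in $x_0$ that is bounded below for $x_0\le0$. It is therefore positive for small $\eta$. Moving the origin to $x_0$ preserves admissibility and proves the lemma.\qed

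\begin{theorem}\label{TNodes}
Let $q\ge3$ and $s=2q-2$, and let $c_1,\ldots,c_s\in[0,1]$ be distinct and in any order. There is an L-stable triplet of order $(q,q)$ on these nodes, with diagonal $K_0,K_N$, property \eqref{Rgl} and $\chi=O(z^{2q-1})$. No gradient consistent triplet of this order has fewer stages.
\end{theorem}
{\bf Proof:} Minimality is part of Theorem~\ref{TBar}. Take $\bar\kappa$ from Lemma~\ref{LInd} and $x_i=\eps c_i$. Determine the weights by $\kappa=\bar\kappa$ on $\Pi_s$. For $j\ge s$, the remainder of $x^j$ modulo $\prod_i(x-x_i)$ tends to zero, so $\kappa(x^j)\to0$. This gives a) of Lemma~\ref{LPert}. The Gram matrix tends to an anti-triangular matrix with $\bar\kappa(x^{s-1})\ne0$ on its anti-diagonal. This gives b) and shows that no weight vanishes. Condition d) is the single equation ${\cal C}(\psi_{q-1},\varphi_{q-1})=0$, which we solve with $J=\tau J_2$. Both polynomials tend to $x^{q-1}$, so $\tau\to0$ by \eqref{Cdef}. Lemma~\ref{LPert} provides the standard method.

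We return to the variable $t$ and check Lemma~\ref{LBnd}a). Put $m=\bar\kappa(x^{s-1})\eps^{1-s}$. For a fixed $f\in\Pi_s$ with coefficient $\hat f$ of $t^{s-1}$, both $\kappa(f)$ and $\tilde L(f)$ equal $m(\hat f+o(1))$. In particular,
\[
\kappa_i\omega'(c_i)=m(1+o(1)),\qquad\tilde L(\omega)=-\tfrac s2m(1+o(1)),
\]
where the second relation is \eqref{Tri} with $j=s/2$. Let $\bar c$ be the mean of the nodes. An antiderivative of $\omega(t)/(t-c_i)$ is
\[
\frac{\omega(t)}s+\frac{c_i-\bar c}{s-1}\,t^{s-1}+\mbox{terms of lower degree}.
\]
Inserting it into \eqref{kk} gives
\[
k_i^n\omega'(c_i)=m\Big(\frac12\pm\frac{c_i-\bar c}{s-1}+o(1)\Big),
\]
with the upper sign for $n=0$ and the lower one for $n=N$. These numbers are nonzero since $s\ge4$. Moreover, $m\sum_i1/(k_i^n\omega'(c_i)^2)$ tends to the divided difference of $(\frac12\pm\frac{t-\bar c}{s-1})^{-1}$ at the nodes. The divided differences of a function $1/(\alpha+\beta t)$ with $\beta\ne0$ never vanish.\qed

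\begin{remark}\rm
The weights $\kappa_i\approx m/\omega'(c_i)$ are large and alternate in sign along the real axis. The methods \texttt{AP4o43dig} and \texttt{AP4o43sil} of \cite{LS22} show the same sign pattern. For $c_i=i/s$, each stage equation has the form $\sum_j\alpha_{ij}y_{i-j}=(h/s)f(y_i)$ on a uniform grid. We thus have L-stable cyclic methods of BDF type of every order $q\ge3$, with cycle length $2q-2$.
\end{remark}

\subsection{Equidistant Nodes and Positive Weights}
The weights enter the order conditions through a left eigenvector. They can be changed by a similarity transformation that leaves the stability region untouched.

\begin{theorem}\label{TEq}
For every $q\ge3$ there are an $s$ and an L-stable triplet of order $(q,q)$ with $c_i=i/s$, $K=I/s$, positive diagonal $K_0,K_N$, property \eqref{Rgl} and $\chi=O(z^{2q-1})$.
\end{theorem}
{\bf Proof:} Start from the standard method of Theorem~\ref{TNodes} with $s_0=2q-2$ stages and $c_i=i/s_0$. Let $\lambda(z)$ be its principal root. Put
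\[
D(\zeta)=K^{-1}(A-\zeta B),\quad\zeta=e^{-z},\quad u=e^{z\cc},\quad v=Ke^{-z\cc},\quad\tilde v=s_0^{-1}e^{-z\cc},
\]
and write $\equiv$ for equality up to $O(z^q)$. The order conditions say that $Du\equiv zu$ and $v\T D\equiv zv\T$. Also $v\T u=\tilde v\T u=1$.

By Hermite interpolation at $\zeta=1$ and $\zeta=0$, choose a vector $U(\zeta)$ of real polynomials with $U\equiv u$ and $U(0)=0$. Choose real polynomials $g_i(\zeta)$ with $g_iU_{s_0}\equiv v_i-\tilde v_i$ for $i<s_0$, and put
\[
Z=\sum_{i<s_0}g_i\,(U_{s_0}e_i-U_ie_{s_0})
\]
with the unit vectors $e_i$. Then $Z\T U=0$ identically. Since $(v-\tilde v)\T u=0$, we also have $Z\equiv v-\tilde v$. The matrix $T=I+UZ\T$ has the polynomial inverse $I-UZ\T$. It satisfies $T(0)=I$, $Tu\equiv u$ and $\tilde v\T T\equiv v\T$. Therefore $\tilde D=TDT^{-1}=\sum_j\tilde D_j\zeta^j$ is a matrix polynomial with
\[
\tilde D_0=K^{-1}A,\qquad\tilde Du\equiv zu,\qquad\tilde v\T\tilde D\equiv z\tilde v\T,\qquad\det(\tilde D-z)=\det(D-z).
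\]
The recursion $\sum_j\tilde D_jY_{k-j}=hF(Y_k)$ is thus diagonally implicit. It satisfies the forward and adjoint conditions of order $q$ with equal weights.

Merge $n\ge\deg\tilde D$ steps of this recursion into one. The result is a standard method of order $(q,q)$ with $s=ns_0$, $c_i=i/s$ and $K=I/s$. Its characteristic matrix is block circulant up to a diagonal similarity. Hence the nonzero eigenvalues of its stability matrix at $z$, with multiplicities, are the $n$-th powers of the original ones at $z/n$. The new method is L-stable with principal root $\lambda(z/n)^n$. By Lemma~\ref{LRoot}, it has $\chi=O(z^{2q-1})$ and $\chi_{2q-1}=O(n^{2-2q})$.

As $n\to\infty$, we have $\kappa(f)\to\int_0^1f$, and therefore $\tilde L(f)\to f(0)$ on $\Pi_{2q-1}$. The moments required of $k^0$ and $k^N$ in \eqref{kk} then tend to those of $\int_0^1$. They are matched by weights $(1+g(c_i))/s$ with polynomials $g\in\Pi_{2q-2}$ that tend to zero. For large $n$ these weights are positive, and Lemma~\ref{LBnd}a) applies.\qed

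\medskip
Theorem~\ref{TConv} applies to the triplets of Theorems~\ref{TNodes} and~\ref{TEq}.

\subsection{All Order Pairs}
To reach $r+q=s+3$, we let the nodes spread out. Each unit by which $r$ exceeds $q$ is provided by one distant node.

\begin{lemma}\label{LFar}
Let $\bar\kappa$ be a probability measure on a fixed set of at least $q$ points, whose weights depend on $\eta>0$ and have positive limits as $\eta\to0$. Let $X_j=\xi_j/\eta$ with $\xi_j=(-\Gamma)^j$, $j=1,\ldots,d$. These data are admissible if first $\Gamma$ is chosen large and then $\eta$ small.
\end{lemma}
{\bf Proof:} The case $d=0$ is positive definite. Denote its matrix by $M_q(\theta)$, and let $d\ge1$.

\emph{Choice of $\Gamma$.} For $\iota=0,1,2$, let $\Xi_\iota$ be the $d\times d$ matrix whose $(j,k)$ entry is the $\iota$-th derivative of $x^{q+k-1}$ at $\xi_j$. For $\iota=1,2$, the entries of $\Xi_\iota-\lambda\Xi_0$ are, up to row factors, $\xi_j^k(n_k-\lambda\xi_j^\iota)$ with constants $n_k>0$. Put $\lambda=\sigma/\xi_l^\iota$ and divide the rows $j>l$ by $(\xi_j/\xi_l)^\iota$. By the rearrangement inequality, the diagonal term dominates the determinant as $\Gamma\to\infty$. After division by $\prod_j\xi_j^j$, the determinant tends to a nonzero multiple of $(n_l-\sigma)\sigma^{d-l}$. So $\Xi_0^{-1}\Xi_\iota$ has the simple real eigenvalues $(n_l+o(1))/\xi_l^\iota$, $l=1,\ldots,d$. Fix $\Gamma$ so large that the eigenvalues $a_l$ for $\iota=1$ alternate in sign with decreasing moduli, and the eigenvalues $b_l$ for $\iota=2$ are positive.

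\emph{Scaling.} Use the basis $1,\ldots,x^{q-1}$ and $e_k=\eta^{k-1/2}x^{q+k-1}$, $k=1,\ldots,d$. Test with $\bar\kappa(p\,\cdot)$ for $p=1,\ldots,x^{q-1}$, and with $\delta_j(y)=\eta^{q-1/2}y(X_j)$. Then
\[
\delta_j(e_k^{(\iota)})=\eta^\iota(\Xi_\iota)_{jk},\qquad
\bar\kappa(p\,e_k^{(\iota)})=O(\eta^{1/2}),\qquad
\delta_j(p^{(\iota)})=O(\eta^{\iota+1/2}).
\]
For small $\eta$ the test functionals are therefore a basis of the dual space. Moreover, $M(\theta)$ and $M_q(\theta)\oplus\theta^2I$ differ by $o(1)(1+|\theta|)$. This settles (i) for $|\theta|\ge\theta_1$ and any fixed $\theta_1>0$.

\emph{The determinant.} The space $\{y\in\Pi_r:\bar\kappa(py)=0\mbox{ for all }p\in\Pi_q\}$ is invariant under $\hat E$, and $\hat E$ is nilpotent on the quotient. This space has a basis $e_k+O(\eta^{1/2})$ with corrections in $\Pi_q$. Testing with the $\delta_j$ shows that $\hat E$ has the matrix $\eta(\Xi_0^{-1}\Xi_1+O(\eta))$ on it. Its eigenvalues are real numbers $f_l=\eta(a_l+o(1))$, and
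\begin{equation}\label{Det}
\det M(\theta)=\theta^{2q}\prod_{l=1}^d(\theta^2-\ii f_l\theta).
\end{equation}

\emph{Small eigenvalues.} Let $\rho=|\theta|+\eta\to0$ and $\mu=O(\rho^2)$. Testing $(M-\mu)v$ gives the expressions
\[
\bar\kappa\big((p'+\ii\theta p)(v'-\ii\theta v)\big)-\mu\bar\kappa(pv),\qquad
\delta_j\big(v''+(\theta^2-\mu)v\big).
\]
In the resulting matrix, divide the row $p=1$ and the column $v=1$ by $\rho$, and the last $d$ rows by $\rho^2$. The two diagonal blocks stay bounded, and the off-diagonal blocks are $O(\eta^{1/2})$. The smallest eigenvalue of $M_q$ is $O(\theta^{2q})$. Up to a nonzero constant, the scaled determinant is therefore
\[
\frac{\mu}{\rho^2}\prod_{l=1}^d\frac{\theta^2+\eta^2b_l-\mu}{\rho^2}+o(1).
\]
So $M(\theta)$ has one eigenvalue $\mu(\theta)=o(\rho^2)$, and $d$ eigenvalues $(\theta^2+\eta^2b_l)(1+o(1))$. The other $q-1$ are close to fixed positive numbers. The product of all eigenvalues except $\mu(\theta)$ is
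\[
\Omega(\theta)=C\prod_l(\theta^2+\eta^2b_l)\,(1+o(1)),\qquad C>0.
\]
This holds for real $\theta$, and also on a complex disc $|\theta|\le c\eta$ with a small fixed $c>0$. There $\Omega$ is analytic and $\Omega(0)$ is real. Cauchy's estimate gives $\arg\Omega(\theta)=o(1)\min(1,|\theta|/\eta)$ for real $\theta$.

\emph{The principal eigenvalue.} The argument of \eqref{Det} is the alternating sum $-\sum_l\arctan(f_l/\theta)$. Its modulus is at most
\[
\arctan|f_1/\theta|\le\pi/2-c'\min(1,|\theta|/\eta),\qquad c'>0.
\]
Since $\mu=\det M/\Omega$, we obtain $\re\mu\ge c''|\mu|\min(1,|\theta|/\eta)$ with $c''>0$, if $\theta_1$ and $\eta$ are small. This proves (i). For fixed $\eta$ and $\theta\to0$, the modulus $|\mu|$ has exact order $r+q$ by \eqref{Det}. Thus $\re\mu$ vanishes to order $r+q$ or $r+q+1$. It is an even function, so (ii) follows.\qed

\begin{theorem}\label{TAll}
Let $r,q\ge4$, and allow arbitrary distinct real nodes. An L-stable $s$-stage triplet of order $(r,q)$ exists if and only if $r+q\le s+3$. A gradient consistent one exists if and only if $r+q\le s+2$. In both cases the standard weights can be chosen positive, and the superconvergence conditions $\chi_r=\chi_q=0$ can be satisfied.
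\end{theorem}
{\bf Proof:} Necessity is Theorem~\ref{TBar}. Order conditions imply those of lower order, and a triplet of order $(r,q+1)$ is gradient consistent of order $(r,q)$. So it suffices to treat $s=r+q-3$. Transposing $A$ and $B$, reversing the order of the stages and replacing $\cc$ by $-\cc$ interchanges $r$ and $q$. It preserves $\chi$, the weights and L-stability. For the standard method we may therefore assume $r\ge q$.

\emph{Limit data.} Put $k=r-1$, and call the indices $i>d$, $i\ne k$, regular. There are $q-2$ of them on each side of $k$. Choose increasing points $x_i$ for the regular indices, and a point $x_k$ to the right of them. Let $\tilde\omega$ be the node polynomial of the regular points, and let $\sigma_i=\sgn(k-i)$.

The sequence $\sigma_i\tilde\omega'(x_i)$ has $2q-6\ge2$ sign changes. So the convex hulls of the points with positive and with negative sign have a common relatively interior point. Hence there are numbers $v_i$ with these signs such that $\sum v_i=\sum v_ix_i=0$. Take $x_j=X_j$, $j\le d$, as in Lemma~\ref{LFar}. Let $\bar\kappa$ be the probability measure on the regular points with weights proportional to
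\[
\frac{\sigma_iv_i}{\tilde\omega'(x_i)(x_k-x_i)\prod_j(1-x_i/X_j)}>0.
\]
There are $2q-4\ge q$ such points. By Lemma~\ref{LFar}, we can fix all $x_i$ so that the data are admissible.

\emph{Weights.} With $\omega=\prod_{i=1}^s(x-x_i)$, define
\[
u_i=\kappa_i\omega'(x_i),\qquad S_0=\sum_i\sigma_iu_i,\qquad S_1=\sum_i\sigma_iu_i(x_i-x_k).
\]
For $\kappa=\bar\kappa$ we have $u_k=S_0=S_1=0$. Take $J=\tau J_1$. Condition d) of Lemma~\ref{LPert} concerns the pairs $(q-1,r-2)$, $(q-2,r-1)$ and $(q-1,r-1)$. By \eqref{Cdef}, it reads
\begin{align*}
\tfrac12(S_0-u_k)-(q-1)!\,(r-2)!\,\tau&=O(\eps),\\
\tfrac12(S_0+u_k)+(q-2)!\,(r-1)!\,\tau&=O(\eps),\\
\tfrac12S_1+J_1(\psi_{q-1},\varphi_{r-1})\,\tau&=O(\eps),
\end{align*}
where the right sides are linear in the weights. Put $\kappa_j=\eps^{1/4}$ for $j\le d$, and $\tau=-\eps^{1/4}\sgn\omega'(x_k)$. Solve the three equations for $\kappa_k$ and two regular weights, and keep the others as in $\bar\kappa$. This linear system is nonsingular at $\eps=0$, so $\kappa=\bar\kappa+O(\eps^{1/4})$.

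Subtracting the first equation from the second gives $u_k=-C\tau+O(\eps)$ with $C>0$. Hence $\kappa_k$ is positive and of exact order $\eps^{1/4}$. All weights are now positive, and $K^{-1}=O(\eps^{-1/4})$. We rescale $\kappa$ and $\tau$ together so that $\kappa(1)=1$. If $d$ is even, then $\tilde\omega(x_k)>0$, and exactly $d/2$ of the $X_j$ exceed $x_k$. So $\sgn\omega'(x_k)=(-1)^{d/2}$, and the sign condition c) holds. Lemma~\ref{LPert} yields an L-stable standard method of order $(r,q)$ with $\chi=O(z^{r+q-2})$.

\emph{Boundary methods.} Adding a constant $\sigma$ to all nodes changes neither the order of the standard method nor $\chi$. In the old coordinates, it replaces the points $0,1$ in \eqref{kk} by $-\sigma,1-\sigma$. Each $k_i^n$ is then a nonconstant polynomial in $\sigma$. Since $s\ge5$, the determinant of $k^n(py)$ on $\Pi_3\times\Pi_3$ is also a polynomial in $\sigma$, and its leading coefficient is a Hilbert determinant up to sign. Thus Lemma~\ref{LBnd}b) applies for all but finitely many $\sigma$.\qed

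\begin{remark}\rm
The nodes $c_i=x_i/\eps$ in this proof lie far outside $[0,1]$. Theorem~\ref{TAll} concerns the order conditions and the stability of the standard method. We claim neither \eqref{Rgl} nor the conclusion of Theorem~\ref{TConv} for these triplets.
\end{remark}

\section{Summary}
For constant stepsizes, distinct nodes and nonzero weights, the end method and the triangular form of the standard method together limit the orders of a Peer triplet to $r+q\le s+3$. A consistent gradient lowers the bound to $s+2$. For $r,q\ge4$ and unrestricted nodes, these are the only restrictions, even if L-stability and positive standard weights are required. Order $q\ge3$ for state, adjoint and gradient needs exactly $2q-2$ stages, and L-stable triplets with this number exist on any distinct nodes in $[0,1]$. With more stages, L-stability is also compatible with equidistant nodes and positive weights at every order. The existence statements use an exceptional matrix $B_1$.

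Our methods come from a limit in which parasitic roots approach the unit circle, so their error constants may be large. We have not tested them numerically. It remains open how few stages suffice when positive weights and nodes in $[0,1]$ are required together, and whether L-stability at every order is compatible with variable stepsizes.

\end{document}
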